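# Energy distance-based subsampling MCMC for smooth models: a sharp threshold below $\sqrt N$ on closed manifolds and lifted cubes

Claude

*Autonomous unpublished manuscript*

**Abstract** Energy distance-based subsampling MCMC (EDSS-MCMC) replaces $N$ observations by $n$ equally weighted ones that minimize the energy distance to the full data. We study the total variation error of its invariant distribution for independent observations and regular parametric models that are smooth in the observation. Suppose that the data have a smooth positive density on a closed connected manifold of dimension $q\ge2$. For large $n\le\sqrt{N/\log N}$, we prove that the error is $O_P(\sqrt N\,n^{-1-1/q})$. The error tends to zero when $n\gg N^{q/(2q+2)}$, the square root of the size given by the Koksma–Hlawka inequality. On every such manifold we construct a density and a model for which the rate and the threshold are attained. For a smooth positive density on $[0,1]^p$, attaching random angles to the data before the selection gives the threshold $N^{p/(2p+1)}$. Without the angles, for $p\ge2$ and a density bounded below, we obtain a smaller polynomial improvement, which is not claimed to be sharp. The results hold for the global minimizer and for every subsample that no single exchange improves.

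**Keywords** Bayesian inference, energy distance, Markov chain Monte Carlo, subsampling, superconvergence

**MSC(2020)** 62D05, 62F15, 65D32

## 1 Introduction

Each step of a Metropolis–Hastings (MH) chain for a posterior $\pi$ evaluates the likelihood of all $N$ observations. Wang, Sun and Liu [20] proposed to run the chain on a fixed subsample $U$ of size $n$, chosen to minimize the energy distance $ED(U)$ to the full data. The weights are equal and the selection does not use the model, so one subsample can serve many analyses.

Their main result [20, Theorem 3.5 and Corollary 3.6] concerns the invariant distribution $\pi_U$ of this chain. Under conditions that include uniform ergodicity, it states that

$$\|\pi-\pi_U\|_{TV}\le 2\kappa\sup_\theta\exp\{2N\tau(\theta)\sqrt{ED(U)}\}D_n(\theta).\tag{1.1}$$

Here $\kappa$ is an ergodicity constant, $\tau(\theta)$ is a norm of the log-likelihood, and $D_n(\theta)$ is the mean acceptance probability. The right side does not vanish even when $ED(U)=0$, so (1.1) does not say how large $n$ should be.

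Known tools give a first answer. The optimal energy distance in dimension $q$ has order $n^{-1-1/q}$ [3, 6]. With a Koksma–Hlawka inequality and posterior concentration, this leads to the condition $n\gg N^{q/(q+1)}$. Thinning methods with integration error close to $1/n$ [1, 8, 9] lead to $n\gg\sqrt N$, up to logarithms.

In this paper, we show that energy distance subsampling can go below both sizes. On a closed manifold with a smooth positive density, the selected subsample integrates smooth functions with error $O_P(n^{-1-1/q})$ when $n\le\sqrt{N/\log N}$. This is the square of the Koksma–Hlawka bound. For smooth regular models it gives the sufficient size $n\gg N^{q/(2q+2)}$, and we show that this threshold cannot be lowered in general. The cube, which is the sample space of [20], is brought into this setting by a random lift. We also improve the Koksma–Hlawka exponent for the unmodified method on the cube. Unlike [20], we assume smoothness and regularity of the model, and we need no ergodicity condition.

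Section 2 fixes the notation and reviews earlier work. Section 3 describes the selection rule and states the results. Section 4 discusses their limitations. The proofs are in Appendix A.

## 2 Background and related work

Let $X=\{x_1,\dots,x_N\}$ be an i.i.d. sample from a distribution $F$ with density $\rho$ on a compact set $\mathcal X$ in a Euclidean space. The model has log-likelihood $\ell_\theta=\log f(\cdot|\theta)$, $\theta\in\Theta\subseteq\mathbb R^d$, and prior density $\pi_0$. We write $\mu(g)=\int g\,d\mu$.

### 2.1 The EDSS-MCMC algorithm

Let $U\subset X$ have $n\le N/2$ elements. Denote the empirical distributions of $X$ and $U$ by $F_N$ and $F_U$, and put

$$\nu=F_U-F_N,\qquad ED(U)=-\iint|x-y|\,d\nu(x)\,d\nu(y),$$

where $|\cdot|$ is the Euclidean norm. The full and subsample posteriors are

$$\pi(\theta)\propto\pi_0(\theta)e^{NF_N(\ell_\theta)},\qquad \pi_U(\theta)\propto\pi_0(\theta)e^{NF_U(\ell_\theta)}.$$

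The acceptance ratio in [20, (3.3)] is the MH ratio of $\pi_U$. Hence $\pi_U$, when proper, is invariant for EDSS-MCMC under any proposal.

### 2.2 Earlier error bounds

**Energy distance.** Mak and Joseph [13] introduced support points and proved a Koksma–Hlawka inequality for them. The optimal order of the energy distance is classical on spheres (see [3]), and Colasanto et al. [6] established it for Ahlfors regular measures with connected support. Closest to our work, Chen et al. [5] showed that stationary points of the maximum mean discrepancy (MMD) of a differentiable kernel integrate a fixed function with error $o(\mathrm{MMD})$. Their points move freely, and their theorem gives no rate for the gain. A doubling of the order for smooth functions is well known in kernel interpolation [17], where the weights are free.

**Other subsampling methods.** The guarantees for kernel thinning [8] and related discrepancy methods [1, 9] are of order $1/n$ at best. Kernel thinning has the advantage of applying to arbitrary input points. Finitely many prescribed statistics of random data can be balanced more accurately [19]. Unequal weights also allow much smaller summaries, whether they are fitted to the model [4] or to a kernel [10]. Our lower bound concerns energy distance subsampling only.

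**Methods.** We differentiate the energy along a vector field and bound the remainder by a commutator estimate. This is the transport method used for Coulomb gases by Leblé and Serfaty [12]. See [11] for commutator estimates for Riesz kernels and [15] for related work on energy kernels. Our points can move only to other observations, so the derivative need not vanish. Most of the proof is devoted to this difficulty.

## 3 Main results

### 3.1 Stable subsamples and the lifted algorithm

**Definition 3.1.** A subsample $U$ is *stable* if no exchange of one point of $U$ for one point of $X\setminus U$ lowers $ED(U)$ by more than $2/(nN^2)$.

The optimal subsample of [20, (3.2)] is stable. Since $ED$ is bounded, a stable subsample is reached from any starting set after $O(nN^2)$ exchanges.

The boundary of the cube can be removed by Archimedes' theorem that each coordinate of a uniform point on the unit sphere $S^2$ is uniform. Given $x\in[0,1]^p$, draw independent uniform angles $\omega_1,\dots,\omega_p$, and map the $j$-th coordinate $x^{(j)}$ to

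$$\Big(2x^{(j)}-1,\ 2\sqrt{x^{(j)}(1-x^{(j)})}\cos\omega_j,\ 2\sqrt{x^{(j)}(1-x^{(j)})}\sin\omega_j\Big).\tag{3.1}$$

The lifted point lies on $(S^2)^p$ and has density $(4\pi)^{-p}\rho(x)$. The original point is an affine function of the lifted one, so smooth functions remain smooth.

**Algorithm 1: Lifted EDSS-MCMC**

1. Lift each observation by (3.1), with independent angles.
2. Make exchanges until the lifted subsample is stable.
3. Discard the angles and run the MH chain for $\pi_U$.

We consider three settings.

**(S.1)** $\mathcal X=[0,1]^p$ with $p\ge2$, and $\rho$ is bounded away from zero. No lift is used. Put $q=p$.

**(S.2)** $\mathcal X=M$ is a smooth compact connected submanifold without boundary of a Euclidean space, of dimension $q\ge2$. The density $\rho$ is smooth and positive.

**(S.3)** $\mathcal X=[0,1]^p$, the density $\rho$ is smooth and positive on the closed cube, and stability refers to the lifted data. We regard this as a case of (S.2), with $M=(S^2)^p$ and $q=2p$.

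### 3.2 Theoretical analysis

Let $s$ be a sufficiently large integer, depending only on $q$. We impose the following conditions, with positive constants $\Lambda$ and $c_0$.

**(M.1) Smoothness.** $\|\ell_\theta-\ell_{\theta'}\|_{C^s(\mathcal X)}\le\Lambda|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.

**(M.2) Regularity.** There is an interior point $\theta_0$ of $\Theta$ such that, for all $\theta\in\Theta$,

$$c_0\min\{|\theta-\theta_0|^2,|\theta-\theta_0|\}\le F(\ell_{\theta_0}-\ell_\theta)\le\Lambda|\theta-\theta_0|^2.$$

The density $\pi_0$ is bounded, and it is bounded away from zero near $\theta_0$.

The model may be misspecified. For example, take a minimal exponential family on $\mathcal X$ with smooth sufficient statistics, natural parameter in $\mathbb R^d$ and a Gaussian prior. Condition (M.1) holds because $\mathcal X$ is compact. Condition (M.2) holds because $F(\ell_\theta-\ell_0)$ has a bounded negative definite Hessian and, since $F$ has full support, attains its maximum. This includes the von Mises–Fisher and Fisher–Bingham models.

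Define

$$\mathrm{err}(U)=\sup\{|\nu(g)|:\|g\|_{C^s}\le1\}.$$

The next proposition is routine. It is the baseline described in Section 1.

**Proposition 3.2.** *Assume (M.1), (M.2) and one of (S.1)–(S.3), and let $\alpha\in(0,1)$. There are constants $c,C,C'>0$ such that, for large $N$, the following holds with probability at least $1-\alpha$. For every $U$ with $\mathrm{err}(U)\le c$, the posterior $\pi_U$ is proper and*

$$\|\pi-\pi_U\|_{TV}\le C\sqrt N\,\mathrm{err}(U)\le C'\sqrt{N\,ED(U)}.$$

For stable subsamples we can do much better than the last bound.

**Theorem 3.3.** *Assume (M.1), (M.2) and one of (S.1)–(S.3), and let $\alpha\in(0,1)$. There are constants $c,C,n_0>0$, independent of $n$ and $N$, such that the following holds whenever $n_0\le n\le cN/\log N$. With probability at least $1-\alpha$, every stable subsample $U$ of size $n$ satisfies*

$$\mathrm{err}(U)\le C\varepsilon_{n,N},\qquad \|\pi-\pi_U\|_{TV}\le C\sqrt N\,\varepsilon_{n,N},$$

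*where*

*(i) under (S.2) or (S.3),*

$$\varepsilon_{n,N}=n^{-1-1/q}+\frac1n\Big(\frac{n\log N}{N}\Big)^{1/q};$$

*(ii) under (S.1),*

$$\varepsilon_{n,N}=n^{-(p+1)^2/(p(2p+1))}.$$

The first term in (i) dominates when $n^2\log N\le N$. It cannot be improved, even for the global minimizer.

**Theorem 3.4.** *For every manifold in (S.2), and for every $p$ in (S.3), there exist a smooth positive density and a correctly specified one-parameter exponential family, satisfying (M.1) and (M.2), with the following property. Let $n\to\infty$ with $n^2\log N=o(N)$. For each $\alpha\in(0,1)$ there is $c>0$ such that, for large $N$, with probability at least $1-\alpha$, every stable subsample of size $n$ satisfies*

$$\|\pi-\pi_U\|_{TV}\ge c\min\{1,\sqrt N\,n^{-1-1/q}\}.$$

*If also $n=o(N^{q/(2q+2)})$, then $\|\pi-\pi_U\|_{TV}\to1$ in probability, uniformly over stable $U$.*

**Corollary 3.5.** *Assume (M.1) and (M.2). Let*

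$$\gamma=\frac{p(2p+1)}{2(p+1)^2}\ \text{ under (S.1)},\qquad \gamma=\frac q{2q+2}\ \text{ under (S.2)},\qquad \gamma=\frac p{2p+1}\ \text{ under (S.3)}.$$

*If $n/N^\gamma\to\infty$ and $n\le N/2$, then $\|\pi-\pi_U\|_{TV}\to0$ in probability, uniformly over stable $U$. Under (S.2) and (S.3), there is a density and a model for which the limit is one whenever $n\to\infty$ and $n/N^\gamma\to0$.*

Table 1 compares the exponents on the cube.

**Table 1** Exponents $\gamma$ in the sufficient size $n\gg N^\gamma$ on $[0,1]^p$, ignoring logarithms

| Bound | $\gamma$ | $p=2$ |
|---|---|---|
| EDSS, Koksma–Hlawka inequality | $p/(p+1)$ | $2/3$ |
| EDSS, Theorem 3.3(ii) | $p(2p+1)/(2(p+1)^2)$ | $5/9$ |
| Integration error $1/n$ | $1/2$ | $1/2$ |
| Lifted EDSS, Theorem 3.3(i) | $p/(2p+1)$ | $2/5$ |

**Remark 3.6.** The upper bounds also apply to the transition kernels. The map $t\mapsto\min(1,e^t)$ is 1-Lipschitz, so the acceptance probabilities of the full and subsampled chains differ by at most $\Lambda N\,\mathrm{err}(U)|\theta'-\theta|$. If the mean proposed step is $O(N^{-1/2})$ uniformly in $\theta$, the two kernels therefore differ by $O_P(\sqrt N\,\varepsilon_{n,N})$ in total variation, uniformly in the current state.

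## 4 Discussion

For smooth regular models and smooth positive densities, we have determined the worst-case subsample size of EDSS-MCMC on closed manifolds and on lifted cubes. It is $o(\sqrt N)$ in every fixed dimension.

There are several limitations. We have no matching lower bound for the unlifted cube. The constants depend on the dimension, and unbounded sample spaces are not covered. The nearest-neighbour implementation in [20] is covered only if it is followed by exchanges until it is stable. Finally, our bound on the number of exchanges is polynomial but crude, so the results describe the cost of an MH step and say little about the cost of the selection.

## Appendix A

Throughout, put

$$m=\frac{q+1}2,\qquad h=n^{-1/q},\qquad \xi=F_N-F,\qquad u(x)=-\int|x-z|\,d\nu(z).$$

We write $\|\cdot\|_r$ for the norm of the Sobolev space $H^r$, on $\mathbb R^p$ under (S.1) and on $M$ otherwise. Since $m>q/2$, point masses are uniformly bounded in $H^{-m}$. The Wasserstein distance of order one is $W_1$. On $M$, $B(x,r)$ is a geodesic ball, and the geodesic distance $\operatorname{dist}$ is comparable with the Euclidean one. The constants $c,C$ do not depend on $n$, $N$ or $U$.

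### A.1 Preliminaries

For a compactly supported signed measure $\tau$ of zero mass on $\mathbb R^D$, we have (see [6, (1.6)])

$$\mathcal E(\tau):=-\iint|x-y|\,d\tau\,d\tau=c_D\int|\hat\tau(\omega)|^2|\omega|^{-D-1}d\omega,\qquad c_D>0.\tag{A.1}$$

Thus $\mathcal E(\tau)>0$ unless $\tau=0$. On the cube, (A.1) also gives $\|\tau\|_{-m}^2\le C\mathcal E(\tau)$.

On $M$ we use the following standard facts about a classical pseudodifferential operator $P$ of order $r$ [18, Chapter 7].

- It maps $H^{t+r}$ to $H^t$, with norm bounded by finitely many symbol seminorms. Its commutator with a smooth function has order $r-1$.
- If $r>-q$, its kernel is $O(\operatorname{dist}(x,y)^{-q-r})$ off the diagonal.
- If it is elliptic, self-adjoint and injective on smooth functions, it has an inverse of order $-r$.
- If its principal symbol is positive, then $\langle Pg,g\rangle\ge c\|g\|_{r/2}^2-C_t\|g\|_t^2$ for real $g$ and every $t<r/2$ (Gårding's inequality).

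For a smooth map $v$ from $M$ to the ambient space, let $T_v$ be the operator with kernel

$$k_v(x,y)=-\{v(x)-v(y)\}\cdot\frac{x-y}{|x-y|},\qquad k_v(x,x)=0.$$

For the identity map we write $T$. Its kernel is $-|x-y|$, so $u=T\nu$.

**Lemma A.1.** *(i) $T_v$ is a classical pseudodifferential operator of order $-2m$. Its principal symbol over $x$ is real and depends on $v$ only through $dv(x)$. For some $k=k(q)$,*

$$|\langle T_v\tau,\tau\rangle|\le C\|v\|_{C^k}\|\tau\|_{-m}^2.$$

*(ii) $T$ has a positive principal symbol. There is a self-adjoint operator $A$ of order $2m$, with positive principal symbol, such that $A1=0$ and $AT\tau=\tau$ for all $\tau\in H^{-m}$ of zero mass. For such $\tau$, $\|\tau\|_{-m}^2\le C\langle T\tau,\tau\rangle$.*

*Proof.* Let $a,b$ be local coordinates of nearby points $x,y$. By Taylor's formula, $x-y=J(a,b)(a-b)$ and $v(x)-v(y)=V(a,b)(a-b)$, where $J,V$ are smooth matrices and $J$ is injective. Hence

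$$k_v=-\frac{V(a,b)z\cdot J(a,b)z}{|J(a,b)z|}\quad\text{at }z=a-b.$$

This expression is smooth for $z\ne0$, and it is even and homogeneous of degree one in $z$. After a cutoff, its Fourier transform in $z$ is a classical amplitude of order $-q-1$ with real leading term. Each seminorm is bounded by a $C^k$ norm of $v$. The kernel is smooth off the diagonal, so (i) follows. The Fourier transform of $-|z|$ is a positive multiple of $|\omega|^{-q-1}$ away from zero, so $T$ has a positive principal symbol.

Suppose that $T(g+b)=0$, where $g$ is smooth with mean zero and $b$ is constant. Pairing with $g-b$ gives $\langle Tg,g\rangle-b^2\langle T1,1\rangle=0$. Since $\langle T1,1\rangle<0$, (A.1) forces $g=0$ and $b=0$. Thus $T$ is invertible.

Put $\zeta=T^{-1}1$. Then $\int\zeta=\langle T\zeta,\zeta\rangle$ is nonzero, since otherwise $\zeta$ would have zero mass and zero energy. The operator

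$$Ag=T^{-1}g-\frac{\langle\zeta,g\rangle}{\int\zeta}\,\zeta$$

has the stated properties.

By density, $\langle T\tau,\tau\rangle\ge0$ on the zero-mass subspace of $H^{-m}$. If equality holds, the Cauchy–Schwarz inequality shows that $T\tau$ is constant, and so $\tau=AT\tau=0$. Gårding's inequality and the compactness of $H^{-m}\subset H^{-m-1}$ now give the last assertion. □

We also use ordinary mollification, with a partition of unity on $M$. If $g$ is 1-Lipschitz, $|g|\le1$ and $0<t\le1$, there is a smooth $g_t$ with

$$\sup_{\mathcal X}|g-g_t|\le Ct,\qquad \|g_t\|_m\le Ct^{1-m}.\tag{A.2}$$

On $M$, the support of $g_t$ lies within distance $Ct$ of that of $g$. Optimizing over $t$ gives, in all settings,

$$W_1(F_U,F_N)\le C\|\nu\|_{-m}^{1/m}\le C\,ED(U)^{1/(q+1)}.\tag{A.3}$$

*Proof of Proposition 3.2.* Since $s\ge m$, we have $\mathrm{err}(U)\le C\|\nu\|_{-m}\le C\sqrt{ED(U)}$. Put $Z=\sqrt N\sup\{|\xi(g)|:\|g\|_{C^s}\le1\}$. Then $\mathbb EZ^2\le CN\,\mathbb E\|\xi\|_{-m}^2\le C$, so $Z\le C$ with probability at least $1-\alpha$. We work on this event.

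Write $t=\sqrt N(\theta-\theta_0)$. By (M.1) and (M.2),

$$-\Lambda|t|^2-\Lambda Z|t|\le NF_N(\ell_\theta-\ell_{\theta_0})\le-c_0\min\{|t|^2,\sqrt N|t|\}+\Lambda Z|t|.$$

With the bounds on the prior, this gives $\int e^{|t|}d\pi\le C$ for large $N$. The same upper bound holds for $F_U$ with $Z+\sqrt N\,\mathrm{err}(U)$ in place of $Z$. Hence $\pi_U$ is proper when $\mathrm{err}(U)$ is small.

We have $\pi_U\propto e^G\pi$, where $G=N\nu(\ell_\theta-\ell_{\theta_0})$. Moreover $|G|\le\lambda|t|$ with $\lambda=\Lambda\sqrt N\,\mathrm{err}(U)$. The claim is trivial if $\lambda>1$. Otherwise, by convexity,

$$\|\pi-\pi_U\|_{TV}\le\int|e^G-1|\,d\pi\le\lambda\int e^{|t|}d\pi\le C\lambda.\qquad\square$$

From now on $U$ is stable. Exchanging $x\in U$ for $y\in X\setminus U$ changes $ED(U)$ by $2\{u(y)-u(x)\}/n+2|x-y|/n^2$. Therefore

$$u(y)-u(x)+|x-y|/n\ge-N^{-2}\qquad(x\in U,\ y\in X\setminus U).\tag{A.4}$$

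Define

$$\bar u(y)=\max_{x\in U}\{u(x)-|x-y|/n\},\qquad w=u-\bar u.$$

The function $\bar u$ is $(1/n)$-Lipschitz.

**Lemma A.2.** *For every function $\phi\ge0$,*

$$\nu(\phi u)+F_N(\phi|w|)\le\nu(\phi\bar u)+2N^{-2}F_N(\phi).\tag{A.5}$$

*Moreover, $ED(U)+F_N(|w|)\le Ch^{q+1}$, where $C$ depends only on the sample space.*

*Proof.* At a point of $U$ we have $w\le0$, and $\nu$ has mass $1/n-1/N\ge1/N$. At a point of $X\setminus U$ we have $w\ge-N^{-2}$ by (A.4), and $\nu$ has mass $-1/N$. Hence $\nu(\phi w)\le-F_N(\phi|w|)+2N^{-2}F_N(\phi)$, which is (A.5).

Taking $\phi=1$ and using (A.3), we get

$$ED(U)+F_N(|w|)\le Ch^q\,ED(U)^{1/(q+1)}+2N^{-2}.$$

Since $N^{-2}\le h^{q+1}$, the second assertion follows. □

### A.2 The upper bound on a closed manifold

Assume (S.2). Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Split the distance as

$$|z|=\eta_1(z)+\eta_2(z),\qquad \eta_2(z)=|z|\chi_0(|z|/h).$$

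Gradients of $|z|$ and $\eta_2$ are set to zero at the origin. This defines $\nabla u$ everywhere. Put $\delta=C_0(\log N/N)^{1/q}$ with $C_0\ge1$ large. We choose $c$ in Theorem 3.3 so that $5\delta\le h$.

**Lemma A.3.** *For large $N$, the following hold with probability at least $1-\alpha$:*

$$cr^q\le F_N(B(x,r))\le Cr^q\qquad(x\in M,\ \delta\le r\le1),\tag{A.6}$$

$$W_1(F_N,F)\le C\delta,\qquad \sup_{z\in M}|\xi(\nabla\eta_2(\cdot-z))|\le C\delta h^{q-1}.\tag{A.7}$$

*Proof.* Chernoff's inequality and a union bound over a $\delta/4$-net and dyadic radii give (A.6). Since $q\ge2$, a sum over dyadic shells then gives

$$\int_{|x-z|\le3h}\frac{d(F+F_N)(x)}{\delta+|x-z|}\le Ch^{q-1}\qquad(z\in M).\tag{A.8}$$

For $W_1$ we use the smoothing argument of [2]. Let $(\lambda_j,e_j)$ be the orthonormal eigenpairs of the Laplace–Beltrami operator $-\Delta$. If $g$ is 1-Lipschitz, then $\|g-e^{\delta^2\Delta}g\|_\infty\le C\delta$ and

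$$|\xi(e^{\delta^2\Delta}g)|^2\le C\sum_{\lambda_j>0}\lambda_j^{-1}e^{-2\delta^2\lambda_j}\xi(e_j)^2.$$

We have $\mathbb E\xi(e_j)^2\le C/N$, and $\lambda_j\asymp j^{2/q}$ by Weyl's law. So the sum has mean at most $C\delta^{2-q}\log N/N\le C\delta^2$. Markov's inequality gives the first bound in (A.7).

For fixed $z$, the function $\nabla\eta_2(\cdot-z)$ is bounded and has variance at most $Ch^q$. By Bernstein's inequality, with probability tending to one, its $\xi$-integral has norm at most

$$C\{(h\delta)^{q/2}+\delta^q\}\le C\delta h^{q-1}$$

for all $z$ in a $\delta$-net. Moving $z$ by at most $\delta$ changes $\nabla\eta_2(x-z)$ by at most $C\delta(\delta+|x-z|)^{-1}1_{\{|x-z|\le3h\}}$. Hence (A.8) extends the bound to all $z$. □

We work on this event, with $n$ large. The next lemma turns the average bound on $w$ into a uniform one.

**Lemma A.4.** *We have $\sup_M|w|\le Ch^{q+1}$, and $|\nu|(B(x,r))\le Cr^q$ for all $x\in M$ and $r\ge h$.*

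*Proof.* Put $H=\sup_M|w|$. By Lemmas A.1 and A.2, $\|u\|_\infty\le C\|u\|_m\le Ch^m$. Hence $\bar u$ and $H$ are also $O(h^m)$.

*Step 1: rescaling.* For $x_0\in M$ and small $R>0$, use the coordinates $x=\exp_{x_0}(Ry)$. Let $\tilde A$ be $R^{2m}A$ in these coordinates, and let $B_r=\{|y|<r\}$. If $a$ is the local symbol of $A$, then that of $\tilde A$ is $R^{2m}a(Ry,\omega/R)$.

For $|\omega|\ge1$, this symbol satisfies the estimates of order $2m$ uniformly in $R$ and $x_0$. For $|\omega|\le2$, it is bounded together with all its $y$-derivatives, so the low frequencies contribute a uniformly smooth kernel. Thus the operators $\tilde A$, localized to $B_9$, form a bounded family of order $2m$. Gårding's inequality for $A$ rescales to a uniform one for $\tilde A$.

Put $\chi=\chi_0(|y|)$ and $\chi_1=\chi_0(|y|/4)$. The rescaling near $x_0$ and the kernel bound away from $x_0$ give

$$|A\chi(x)|\le CR^q\{R+\operatorname{dist}(x,x_0)\}^{-2q-1}.$$

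The function $u_0=u-\bar u(x_0)$ satisfies $Au_0=\nu$ and

$$|u_0(x)|\le H+h^q\operatorname{dist}(x,x_0).\tag{A.9}$$

Hence $|\nu(\chi)|=|\int u_0A\chi|\le C(H/R+h^q)$. With (A.6), we obtain

$$|\nu|(B(x_0,R))\le C(R^q+H/R)\qquad(R\ge h).\tag{A.10}$$

This bound is trivial when $R$ is not small. It therefore suffices to bound $H$.

*Step 2: a local energy inequality.* Let $\epsilon\in(0,1)$ be a small constant, and define $R$ by $H=\epsilon R^{q+1}$. Then $R$ is small when $n$ is large. Suppose that

$$(h/R)^q\le\epsilon^2.\tag{A.11}$$

We derive a contradiction, with constants that do not depend on $\epsilon$.

For each centre $x_0$, put $\tilde u=R^{-q-1}u_0$ as a function of $y$. By (A.9), $|\tilde u(y)|\le\epsilon+\epsilon^2|y|$. Let

$$Y=\sup_{x_0\in M}\|\tilde u\|_{H^m(B_1)},$$

which is finite because $u\in H^m(M)$. Cover $B(x_0,9R)$ by boundedly many balls of radius $R/2$. The rescaled coordinate changes are uniformly smooth, and changing the centre changes $\tilde u$ by a constant of size $O(\epsilon^2)$. Hence $\|\chi_1\tilde u\|_m\le C(Y+\epsilon)$.

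In the first argument of $\nu(\chi^2u_0)=\langle Au_0,\chi^2u_0\rangle$, write $u_0=\chi_1u_0+(1-\chi_1)u_0$. By the kernel bound and (A.9), the second part contributes at most $C\epsilon^2R^{2q+1}$ in absolute value. The first part contributes $R^{2q+1}$ times

$$\langle\tilde A\chi\tilde u,\chi\tilde u\rangle+\langle[\chi,\tilde A]\chi_1\tilde u,\chi\tilde u\rangle\ge c\|\chi\tilde u\|_m^2-C\|\chi_1\tilde u\|_{m-1/2}^2,$$

where the pairings use the rescaled volume. By interpolation between $L^2$ and $H^m$, the last term is at most $\beta Y^2+C_\beta\epsilon^2$ in absolute value, for any $\beta>0$.

On the other hand, apply (A.5) with $\phi=\chi^2$ and subtract $\bar u(x_0)\nu(\chi^2)$ from both sides. By (A.10), (A.11) and $N^{-2}\le Rh^q$,

$$\nu(\chi^2u_0)+F_N(\chi^2|w|)\le CR^{q+1}h^q\le C\epsilon^2R^{2q+1}.$$

Together these estimates give, for every $x_0$,

$$c\|\chi\tilde u\|_m^2+R^{-2q-1}F_N(\chi^2|w|)\le\beta Y^2+C_\beta\epsilon^2.$$

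Fix $\beta$ small and take the supremum over $x_0$. It follows that

$$Y\le C\epsilon,\qquad F_N(|w|1_{B(x_0,R)})\le C\epsilon^2R^{2q+1}\quad\text{for all }x_0.\tag{A.12}$$

*Step 3: contradiction.* Choose $x_0$ with $|w(x_0)|=H$. Since $m-q/2=1/2$, the space $H^m(B_1)$ embeds in $C^{1/2}$. By (A.11) and (A.12), the function $R^{-q-1}w$ has Hölder constant at most $C\epsilon$ on $B_1$. Hence $|w|\ge H/2$ on $B(x_0,c_1R)$, with $c_1\in(0,1)$ independent of $\epsilon$.

For small $\epsilon$ we have $c_1R\ge h\ge\delta$. Then (A.6) gives $F_N(|w|1_{B(x_0,R)})\ge c\epsilon R^{2q+1}$. This contradicts (A.12) once $\epsilon$ is small enough. For this fixed $\epsilon$, (A.11) fails, and so $H\le Ch^{q+1}$. □

The next lemma replaces the stationarity equation that freely moving points would satisfy.

**Lemma A.5.** *For every smooth tangent vector field $v$ on $M$,*

$$\Big|F(v\cdot\nabla u)+\frac12\langle T_v\nu,\nu\rangle\Big|\le C\|v\|_{C^1}\delta h^{q-1}.$$

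*Proof.* Symmetrization gives $\nu(v\cdot\nabla u)=\frac12\langle T_v\nu,\nu\rangle$. Since $F+\nu=F_U-\xi$, it suffices to bound $F_U(v\cdot\nabla u)$ and $\xi(v\cdot\nabla u)$. Write $u=u_1+u_2$ with $u_i=-\int\eta_i(\cdot-z)\,d\nu(z)$. Let $\nabla_M$ denote differentiation along $M$.

*Step 1: the long-range part.* By Lemma A.4, $|u_2|\le Ch^{q+1}$. Hence $u_1=\bar u+w-u_2$ oscillates by at most $Ch^{q+1}$ on each ball of radius $h$. Since $|\nabla^j\eta_1(z)|\le C(h+|z|)^{1-j}$, the same lemma gives

$$|\nabla_M^{q+2}u_1(x)|\le C\int(h+|x-z|)^{-q-1}d|\nu|(z)\le C/h.$$

Interpolation between the orders $0$ and $q+2$ on balls of radius $h$ yields

$$|\nabla_Mu_1|\le Ch^q,\qquad|\nabla_M^2u_1|\le Ch^{q-1}.\tag{A.13}$$

*Step 2: the selected points.* Fix $x\in U$ and a unit tangent vector $e$ at $x$. The ball $B(\exp_x(-3\delta e),\delta)$ contains at least $c\log N$ observations by (A.6). By Lemma A.4, at most $C$ of them belong to $U$. So for large $N$ it contains a point $y\in X\setminus U$. Write $y=\exp_xt$. Then $|t+3\delta e|\le2\delta$, so $t\cdot e\le-\delta$ and $|t|\le5\delta\le h$. Also $|y-x-t|\le C\delta^2$.

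Put

$$r(z)=\eta_2(y-z)-\eta_2(x-z)-\nabla\eta_2(x-z)\cdot t.$$

Then $r(x)=|y-x|$, and $r(z)=0$ when $|z-x|>3h$. Moreover,

$$-\frac{C\delta^2}h\le r(z)\le\frac{C\delta^2}{\delta+|x-z|}.$$

The lower bound holds because $\eta_2=|\cdot|-\eta_1$, the norm is convex, and $|\nabla^2\eta_1|\le C/h$. The upper bound follows from $|\nabla\eta_2|\le C$ and $|\nabla^2\eta_2(z)|\le C/|z|$.

By (A.4) and (A.13),

$$-N^{-2}\le\nabla u(x)\cdot t+C\delta^2h^{q-1}-\frac1n\sum_{z\in U\setminus\{x\}}r(z)+F_N(r).$$

Here the term $z=x$ has cancelled $|y-x|/n$. The sum has at most $C$ nonzero terms by Lemma A.4, and $F_N(r)\le C\delta^2h^{q-1}$ by (A.8). Since $N^{-2}\le\delta^2h^{q-1}$, we get $-\nabla u(x)\cdot t\le C\delta^2h^{q-1}$. Choosing $e$ in the direction of the tangential part of $\nabla u(x)$ shows that this part has norm at most $C\delta h^{q-1}$. This bounds $F_U(v\cdot\nabla u)$.

*Step 3: the sampling error.* We have

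$$v(x)\cdot\nabla u(x)=v(x)\cdot\nabla u_1(x)-\int\{v(x)-v(z)\}\cdot\nabla\eta_2(x-z)\,d\nu(z)-\int v(z)\cdot\nabla\eta_2(x-z)\,d\nu(z).$$

By (A.13), the first term has Lipschitz constant at most $C\|v\|_{C^1}h^{q-1}$. In the second term, the integrand is $C\|v\|_{C^1}$-Lipschitz in $x$ and vanishes for $|x-z|\ge2h$. By Lemma A.4, this term has Lipschitz constant at most $C\|v\|_{C^1}h^q$. The first bound in (A.7) controls the $\xi$-integrals of these two terms. The second bound in (A.7) controls that of the third, since $|\nu|(M)\le2$. □

*Proof of Theorem 3.3(i).* By density, it suffices to consider smooth $g$ with $\|g\|_{C^s}\le1$. The function $Ag$ has mean zero and $M$ is connected, so we can solve $-\Delta\psi=Ag$. Put $v=\nabla_M\psi/\rho$. If $s$ is large enough in terms of $q$, elliptic regularity and Sobolev embedding give $\|v\|_{C^k}\le C$. Since $u$ is Lipschitz,

$$\nu(g)=\langle Au,g\rangle=\int u\,Ag=\int\nabla_Mu\cdot\nabla_M\psi=F(v\cdot\nabla u).$$

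Lemmas A.1, A.2 and A.5 now give

$$|\nu(g)|\le C\{ED(U)+\delta h^{q-1}\}\le C(h^{q+1}+\delta h^{q-1})\le C\varepsilon_{n,N}.$$

Proposition 3.2 gives the bound on the posterior. We apply it and Lemma A.3 with $\alpha/2$ in place of $\alpha$. □

### A.3 The upper bound on the unlifted cube

*Proof of Theorem 3.3(ii).* Write $Q=[0,1]^p$.

*Step 1: a sampling inequality.* We show, in the manner of [14], that

$$\int_Q|w|\,dx\le Ch^{p+1}.\tag{A.14}$$

Divide $Q$ into congruent cubes $I$ of side $1/\lceil1/h\rceil$, and divide each $I$ into $L^p$ congruent subcubes. By the equivalence of norms on polynomials, we can choose $L=L(p)$ with the following property. For a polynomial of degree less than $m$, the supremum of its absolute value on $I$ is at most twice the maximum over any set that meets every subcube. For $n\le cN/\log N$, Chernoff's inequality shows that, with probability tending to one, all subcubes have $F_N$-mass at least $ch^p$.

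Let $|u|_{m,I}$ be the Sobolev–Slobodeckij seminorm on $I$. Since $\widehat{\nabla u}$ is a constant multiple of $\omega|\omega|^{-p-1}\hat\nu$, (A.1) and Lemma A.2 give

$$\sum_I|u|_{m,I}^2\le C\,ED(U)\le Ch^{p+1}.$$

By the fractional Bramble–Hilbert lemma [7] and Sobolev embedding, $u$ is uniformly within $Ch^{1/2}|u|_{m,I}$ of a polynomial of degree less than $m$ on $I$. Also $\bar u$ is within $Ch^{p+1}$ of a constant on $I$. Choosing in each subcube the observation at which $|w|$ is smallest, we obtain

$$\sup_I|w|\le C\{h^{-p}F_N(|w|1_I)+h^{1/2}|u|_{m,I}+h^{p+1}\}.$$

Multiply by $h^p$ and sum over $I$. Lemma A.2 and the Cauchy–Schwarz inequality give (A.14).

*Step 2: smoothing the representer.* This step adapts the difference method of Savaré [16]. Let $\mathcal H$ be the completion of the zero-mass measures on $Q$ in the norm $\|\tau\|_*=\mathcal E(\tau)^{1/2}$. By (A.1), it embeds in $H^{-m}$, and its elements are supported in $Q$ and have zero mass.

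Let $\|g\|_{C^s(Q)}\le1$ with $s\ge m+2$. Extend $g$ to a function with fixed compact support and bounded $C^s$ norm. There is $\sigma\in\mathcal H$ with $\|\sigma\|_*\le C$ and $\langle\sigma,\tau\rangle_*=\tau(g)$ for all $\tau\in\mathcal H$.

For $0<t\le1/2$ and $a\in Q$, the map $S_a(x)=(1-t)x+ta$ sends $Q$ into itself. The image $\sigma^a$ of $\sigma$ lies in $\mathcal H$, and $\|\sigma^a\|_*^2=(1-t)\|\sigma\|_*^2$. Therefore

$$\|\sigma^a-\sigma\|_*^2\le2\sigma(g-g\circ S_a)\le C\|g-g\circ S_a\|_m\le Ct.$$

Fix a smooth probability density $\psi$ supported inside $Q$, and put $\sigma_t=\int\sigma^a\psi(a)\,da$. This is a smooth function of mean zero supported in $Q$, and $\|\sigma_t-\sigma\|_*\le C\sqrt t$. For a nonzero multi-index $\beta$, integration by parts in $a$ gives

$$\partial^\beta\sigma_t=t^{-|\beta|}\int(\sigma^a-\sigma)\,\partial^\beta\psi(a)\,da.$$

Hence $\|\sigma_t\|_{j-m}\le Ct^{1/2-j}$ for integers $j\ge1$, and by interpolation for real $j\ge1$. In particular $\|\sigma_t\|_0\le Ct^{-p/2}$ and $\|\sigma_t\|_p\le Ct^{-3p/2}$. Agmon's inequality and interpolation give

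$$\|\sigma_t\|_\infty\le C\|\sigma_t\|_0^{1/2}\|\sigma_t\|_p^{1/2}\le Ct^{-p},\qquad \|\sigma_t\|_{-1}\le\|\sigma_t\|_{-m}^{1/m}\|\sigma_t\|_0^{1-1/m}\le Ct^{-p(p-1)/(2p+2)}.$$

*Step 3: conclusion.* We have

$$\nu(g)=\langle\sigma-\sigma_t,\nu\rangle_*+\int_Qw\sigma_t+\int_Q\{\bar u-\bar u(0)\}\sigma_t.$$

After a fixed cutoff outside $Q$, the function $\bar u-\bar u(0)$ has $H^1$ norm at most $Ch^p$. By Lemma A.2 and (A.14),

$$|\nu(g)|\le C\{t^{1/2}h^{(p+1)/2}+h^{p+1}t^{-p}+h^pt^{-p(p-1)/(2p+2)}\}.$$

Take $t=h^{(p+1)/(2p+1)}$. The first two terms equal $h^{(p+1)^2/(2p+1)}=\varepsilon_{n,N}$. The third equals $h^{3p(p+1)/(4p+2)}$, which is no larger because $p\ge2$. Proposition 3.2 completes the proof. □

### A.4 The lower bound

The energy is homogeneous of degree one under dilations. We therefore use a vector field that is close to a dilation where most of the data lie.

*Proof of Theorem 3.4.* We work on the event of Lemma A.3. All $o(\cdot)$ terms are uniform over stable $U$.

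*Step 1: the vector field.* Fix $x_*\in M$ and put $v=\nabla_M(|x-x_*|^2/2)$. This is the tangential projection of $x-x_*$, so its differential at $x_*$ equals that of the identity map. By Lemma A.1, the principal symbol of $T_v$ is positive over a neighbourhood of $x_*$. Hence there are $r_0>0$ and a smooth $\phi\ge0$, vanishing on $B(x_*,3r_0)$, such that $T_v+\phi T$ has a positive principal symbol everywhere.

Put $O=B(x_*,r_0)$. For a constant $\beta>0$ chosen below, take a smooth positive density with

$$\rho\le2/\operatorname{vol}(O),\qquad F(M\setminus O)\le\beta.$$

The constants $c_1,c_2,C_1$ below depend only on $M$, $x_*$, $r_0$ and $\phi$.

Choose $s'>m$ with $H^{s'}\subset C^s$. The proof of Theorem 3.3(i) gives $\|\nu\|_{-s'}=O(h^{q+1})$. By Gårding's inequality,

$$\langle T_v\nu,\nu\rangle+\nu(\phi u)\ge c_1\|\nu\|_{-m}^2-o(h^{q+1}).\tag{A.15}$$

*Step 2: the total energy.* By the upper bound on $\rho$, the $n$ balls of radius $ah$ around the points of $U$ have total $F$-mass at most $1/2$, for a small constant $a$. Thus $W_1(F_U,F)\ge ch$. Since $W_1(F_N,F)=O(\delta)=o(h)$, (A.3) gives, for large $N$,

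$$\|\nu\|_{-m}^2\ge c_2h^{q+1}.\tag{A.16}$$

*Step 3: the energy away from $x_*$.* Put $g=n\phi\{\bar u-\bar u(x_*)\}$. Its supremum norm and Lipschitz constant are bounded in terms of $M$ and $\phi$. We have $\bar u(x_*)=O(h^m)$ and $\nu(\phi)=O(h^{q+1})$. Hence (A.5) gives

$$\nu(\phi u)\le h^q\nu(g)+o(h^{q+1}).$$

Apply (A.2) with $t=Lh$, where $L$ is fixed. For large $n$, the function $g-g_t$ vanishes on $B(x_*,2r_0)$. Both $F_U$ and $F_N$ converge to $F$ in $W_1$, so $|\nu|(M\setminus B(x_*,2r_0))\le2\beta+o(1)$. The constant in Lemma A.2 does not depend on $F$. Therefore

$$|\nu(g)|\le|\nu(g-g_t)|+C\|g_t\|_m\|\nu\|_{-m}\le C_1h(L\beta+L^{1-m})+o(h).$$

Since $m>1$, we can choose first $L$ and then $\beta$ so that $C_1(L\beta+L^{1-m})\le c_1c_2/2$. This fixes the density. By (A.15) and (A.16),

$$\langle T_v\nu,\nu\rangle\ge\{c_1c_2/2-o(1)\}h^{q+1}.$$

*Step 4: a fixed test function.* Put $g_*=-T\operatorname{div}(\rho v)$. This function is smooth and does not depend on $n$, $N$ or the data. Integration by parts gives $\nu(g_*)=F(v\cdot\nabla u)$. The condition $n^2\log N=o(N)$ means that $\delta=o(h^2)$. By Lemma A.5, for large $N$,

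$$\nu(g_*)\le-ch^{q+1}.\tag{A.17}$$

In particular, $g_*$ is not constant. After a shift and a positive rescaling, $F(g_*)=0$ and $F(g_*^2)=1$.

Under (S.3), take $x_*$ to be the lift of a corner of the cube. It is fixed by all rotations of the angles in (3.1). Averaging over these rotations, we may choose $\rho$ invariant, and then $g_*$ is invariant too. A smooth invariant function on $(S^2)^p$ is a series in products of Legendre polynomials in $2x^{(j)}-1$, with rapidly decreasing coefficients. Hence $\rho$ and $g_*$ are lifts of smooth functions on the closed cube.

*Step 5: the posterior.* Take

$$f(x|\theta)=\rho(x)\exp\{\theta g_*(x)-\Psi(\theta)\},\qquad \Psi(\theta)=\log F(e^{\theta g_*}),$$

with the uniform prior on $\Theta=[-1,1]$. Since $\Psi''$ is bounded above and away from zero on $\Theta$, conditions (M.1) and (M.2) hold with $\theta_0=0$.

Let $P_z$ have density proportional to $\exp\{zt-N\Psi(t/\sqrt N)\}$ on $|t|\le\sqrt N$. In the variable $t=\sqrt N\theta$, we have $\pi=P_Z$ and $\pi_U=P_{Z-\lambda}$, where

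$$Z=\sqrt NF_N(g_*),\qquad\lambda=-\sqrt N\nu(g_*)\ge c\sqrt N\,n^{-1-1/q}.$$

Since $\mathbb EZ^2=1$, we may assume that $|Z|\le z_0$ for a large constant $z_0$.

We have $N\Psi(t/\sqrt N)\ge ct^2$ and $N\Psi(t/\sqrt N)\to t^2/2$. The function $G_b(z)=P_z(t\le b)$ is nonincreasing in $z$. By dominated convergence, it converges in $C^1$ on compact sets to $\Phi(b-z)$, where $\Phi$ is the standard normal distribution function. Hence, for large $N$,

$$\|\pi-\pi_U\|_{TV}\ge G_0(Z-\min\{\lambda,1\})-G_0(Z)\ge c\min\{\lambda,1\}.$$

If $n=o(N^{q/(2q+2)})$, then $\lambda\to\infty$. For each fixed $b>0$, the distance is eventually at least $G_{-b}(-2b)-G_{-b}(-z_0)$, which tends to $\Phi(b)-\Phi(z_0-b)$. Letting $b\to\infty$ proves the last assertion, since the exceptional probability is arbitrarily small. □

*Proof of Corollary 3.5.* For $n>cN/\log N$, Proposition 3.2 and Lemma A.2 give the bound $C\sqrt N\,n^{-1/2-1/(2q)}$, which tends to zero. For smaller $n$ we use Theorem 3.3. Under (S.1) the conclusion is immediate.

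Under (S.2) and (S.3), the first term of $\sqrt N\varepsilon_{n,N}$ tends to zero by assumption. The second term decreases in $n$, and at $n=N^{q/(2q+2)}$ it equals $N^{-1/(q(q+1))}(\log N)^{1/q}$, which also tends to zero. The final assertion is contained in Theorem 3.4. □
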